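\documentclass[3p,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MS}{\mathcal{MS}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Kriging Variances and $\ell^p$ Norm Representations of\\ Extremal-$t$ and Brown--Resnick Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A max-stable process with an $\ell^p$ norm based representation is the product of a latent process and independent $p$-Fr\'echet noise. The smallest admissible $p$ measures the strongest nugget effect of this kind that can be split off. We ask for this exponent in the two standard models built from Gaussian processes, whose definitions involve no such noise. For the extremal-$t$ model with $\nu$ degrees of freedom on $d\geq2$ sites and a non-singular correlation matrix with non-negative entries, it lies between $p_*=\{(d+\nu)(1+1/\sigma)-2\}/(2\nu)$ and $64p_*$, where $\sigma^2$ is the smallest leave-one-out kriging variance. Under a condition on the smallest eigenvalue, it is asymptotic to $p_*$. For Schlather's model at two sites with correlation $\rho\in(-1,1)$, it equals $\max\{2,\pi/\arccos\rho\}$. A non-degenerate Brown--Resnick model on a fixed set of $d\geq2$ sites has no representation with finite $p$, but its distance from the representable models is only $\exp\{-\sigma^2p^2/2+O(p)\}$, where $\sigma^2$ now refers to ordinary kriging.
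\end{abstract}

\end{frontmatter}

\section{Introduction}

Spatial extremes are commonly modeled by max-stable processes. After standardization to unit Fr\'echet margins, such a process $X=\{X(s),\,s\in S\}$ is called simple and, for countable $S$, can be written as
\begin{equation}\label{eq:dehaan}
 X(s)=\max_{i\in\NN}A_iV_i(s),\qquad s\in S
\end{equation}
\citep{dehaan84}. Here, the $A_i$ are the points of a Poisson process on $(0,\infty)$ with intensity $a^{-2}\rd a$, and the $V_i$ are independent copies of a non-negative spectral process $V$ with unit means. The two most popular models derive $V$ from a centered Gaussian process $Z$. Taking $V$ proportional to $\max\{Z,0\}^\nu$ gives the extremal-$t$ process \citep{opitz13}, which for $\nu=1$ is the model of \citet{schlather02}. Taking $V$ log-Gaussian gives the Brown--Resnick process \citep{KSH09}.
\medskip

The model of \citet{reich-shaby-12} has a different structure: the observations are conditionally independent given positive stable random effects, which makes hierarchical inference feasible. \citet{oesting18} extended it to the $\ell^p$ norm based representation
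\begin{equation}\label{eq:lp}
 X(s)=\frac{U^{(p)}(s)}{\Gamma(1-1/p)}\Big[\sum\nolimits_{i\in\NN}\{A_iW_i(s)\}^p\Big]^{1/p},\qquad s\in S,
\end{equation}
where $p\in(1,\infty)$, the $W_i$ are independent copies of a non-negative process $W$ with unit means, and the noise, or nugget effect, $U^{(p)}$ consists of independent variables with distribution function $\exp(-x^{-p})$. The case $p=\infty$ is read as \eqref{eq:dehaan}. Let $\MS_p$ be the class of processes that are equal in law to a process of the form \eqref{eq:lp}. We will use two results of \citet{oesting18}. First, \eqref{eq:lp} is simple max-stable with spectral process
\begin{equation}\label{eq:vw}
 V=U^{(p)}W/\Gamma(1-1/p).
\end{equation}
Second, unless all the $X(s)$ are independent, there is a number $\pmin(X)\in(1,\infty]$ such that $X\in\MS_p$ precisely for $p\geq\pmin(X)$. As the noise gets stronger when $p$ decreases, $\pmin(X)$ describes the largest Fr\'echet nugget contained in $X$.
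\medskip

Little seems to be known about this number. \citet{oesting18} characterizes $\MS_p$ by a negative definiteness condition, deduces that pairwise extremal coefficients in $\MS_p$ are at least $2^{1/p}$, and computes $\pmin$ for the logistic model. The finite-dimensional laws of \eqref{eq:lp} are the stable mixtures of \citet{FNR09}. Their denseness is studied by \citet{FMN13} and their convex geometry by \citet{molchanov-nagel-18}. The Gaussian-based models have been brought into this framework by \emph{adding} noise, i.e.\ by using their spectral processes in the role of $W$ \citep{reich-shaby-12}, which changes their law. Here, we ask how much noise they contain already.

The answer is governed by the smallest error variance $\sigma^2$ that occurs when $Z$ is predicted at one site from all the others. For an extremal-$t$ process on $d\geq2$ sites with a non-singular, entrywise non-negative correlation matrix, we show that
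$$ \frac{(d+\nu)(1+1/\sigma)-2}{2\nu} $$
is a lower bound for $\pmin(X)$ which is sharp up to an absolute factor. It is asymptotically exact if $d\sigma^2/(d+\nu)^2$ is small compared to the least eigenvalue of the matrix. For two sites, we find $\pmin(X)$ exactly in a parameter range that includes Schlather's model. For a non-degenerate Brown--Resnick process on finitely many sites, no finite $p$ is admissible, and we determine the exponential rate of its best approximation from $\MS_p$.

The formulae of \citet{oesting18} pass from a given $p$ to larger ones by convolution. The opposite direction is a deconvolution problem, and the difficulty is to show that its solution is non-negative. We write the solution as an oscillatory integral, which may be exponentially small in $d$, and treat this integral as the partition function of a weakly interacting spin system.
\medskip

These tools are developed in Section \ref{sec:tools}. Section \ref{sec:t} deals with extremal-$t$ processes on an arbitrary finite number of sites, and Section \ref{sec:two} contains the exact values for two sites. Brown--Resnick processes are the subject of Section \ref{sec:br}.

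\section{Removing the Noise from the Exponent Measure}\label{sec:tools}

From now on, $S=\{1,\ldots,d\}$ with $d\geq2$, and $p\in(1,\infty)$. We write $e_j$ for the unit vectors and $\one$ for a vector of ones. We split the exponent measure of $X$ into its faces and pass to the logarithmic scale: for $\emptyset\neq J\subset S$ and Borel sets $B\subset\RR^J$, let
$$ \Lambda_J(B)=\int_0^\infty\PP\Big(\{s:V(s)>0\}=J,\ \big(\log\{aV(j)\}\big)_{j\in J}\in B\Big)\,a^{-2}\,\rd a. $$
Call a measure $m$ on $\RR^J$ \emph{homogeneous} if $m(B+c\one)=e^{-c}m(B)$ for all $B$ and $c\in\RR$, and $m(y_j>0)<\infty$ for all $j\in J$. The laws of simple max-stable processes on $S$ are in one-to-one correspondence with the families $(\Lambda_J)$ of homogeneous measures such that $\sum_{J\ni j}\Lambda_J(y_j>0)=1$ for all $j\in S$ \citep[Ch.~5]{resnick87}. The convolution of a homogeneous measure $m$ with the law of a random vector $Y$ is denoted by $m*Y$. It satisfies
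\begin{equation}\label{eq:marg}
 (m*Y)(y_j>0)=\EE(e^{Y_j})\,m(y_j>0).
\end{equation}
Let $G$ and $G'$ be independent vectors of independent standard Gumbel variables, and let
$$ k_J(y)=e^{-p\sum_{j\in J}y_j}\Big(\sum\nolimits_{j\in J}e^{-py_j}\Big)^{1/p-|J|},\qquad y\in\RR^J, $$
which is proportional to the exponent density of the logistic model. We start by translating \eqref{eq:vw} into this notation.

\begin{proposition}\label{prop:mixture}
For a simple max-stable process $X$ on $S$, the following are equivalent:
\begin{itemize}
 \item[(i)] $X\in\MS_p$.
 \item[(ii)] For each $J$, we have $\Lambda_J=m_J*(G/p)$ with a homogeneous measure $m_J$.
 \item[(iii)] Each $\Lambda_J$ has a density $h_J(y)=\int k_J(y-v)\,\mu_J(\rd v)$ with a measure $\mu_J$ on $\RR^J$.
\end{itemize}
In this case, $h_J$ extends holomorphically to $\{z\in\CC^J:\|\Imag z\|_\infty<\pi/(2p)\}$, and
\begin{align}
 h_J(y+te_j)&\geq e^{-pt}h_J(y), && t\geq0,\ j\in J,\label{eq:slope}\\
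 |h_J(y+\ri\eta)|&\leq\{\cos(p\|\eta\|_\infty)\}^{1/p-|J|}\,h_J(y), && \|\eta\|_\infty<\pi/(2p).\label{eq:growth}
\end{align}
\end{proposition}
\begin{proof}
The vector $\log U^{(p)}$ has the law of $G/p$. Thus, if the spectral process $W$ generates the family $(m'_J)$, then \eqref{eq:vw} generates the measures $\Gamma(1-1/p)^{-1}m'_J*(G/p)$, so (i) implies (ii). Conversely, under (ii), the family $m'_J=\Gamma(1-1/p)m_J$ is correctly normalized by \eqref{eq:marg}. It is therefore generated by some $W$, and (i) follows.

Every homogeneous measure is the image of a product $\mu(\rd v)\,e^{-c}\rd c$ under $(v,c)\mapsto v+c\one$, and every such image has the required scaling property. Moreover,
$$ \int_\RR\prod_{j\in J}\Big[pe^{-p(y_j-c)}\exp\big(-e^{-p(y_j-c)}\big)\Big]e^{-c}\,\rd c=p^{|J|-1}\Gamma(|J|-1/p)\,k_J(y). $$
Together with \eqref{eq:marg}, this shows that (ii) and (iii) are equivalent.

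The kernel $k_J$ clearly satisfies \eqref{eq:slope}. It is holomorphic on the tube and satisfies \eqref{eq:growth} because $\Real\sum_je^{-p(y_j+\ri\eta_j)}\geq\cos(p\|\eta\|_\infty)\sum_je^{-py_j}$. As $\log k_J$ is Lipschitz continuous on $\RR^J$, the integral in (iii) is finite everywhere and locally dominated. Hence, these properties pass to $h_J$.
\end{proof}
\medskip

For $|J|=1$, conditions (ii) and (iii) always hold. To verify (ii) on the other faces, we remove the logistic noise $(G-G')/p$ by averaging in imaginary directions. In one variable, this is the classical complex inversion of the Stieltjes transform \citep[cf.][]{hirschman-widder-55}.

\begin{proposition}\label{prop:deconv}
Let $h$ be the density of a homogeneous measure $\Lambda$ on $\RR^J$. Suppose that, for some $r_0>\pi/p$, it extends holomorphically to $\{\|\Imag z\|_\infty<r_0\}$ with $|h(y+\ri\eta)|\leq Ch(y)$. Let $\Omega$ be uniformly distributed on $[-\pi,\pi]^J$ and
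$$ g_p(y)=\EE\,h(y+\ri\Omega/p),\qquad y\in\RR^J. $$
Then, $g_p$ is real, $|g_p|\leq Ch$, $g_p(y+c\one)=e^{-c}g_p(y)$, and
\begin{equation}\label{eq:deconv}
 h(y)=\EE\,g_p\big(y-(G-G')/p\big)\qquad\text{for almost all }y.
\end{equation}
In particular, if $g_p\geq0$, then $\Lambda=m*(G/p)$ with a homogeneous measure $m$.
\end{proposition}
\begin{proof}
By the identity theorem, $h(\bar z)=\overline{h(z)}$ and $h(z+c\one)=e^{-c}h(z)$ on the tube. With the symmetry of $\Omega$, this gives the first three claims.

Fix $j\in J$ and let $L=\{y\in\RR^J:y_j=0\}$, so that $\int_Lh=\Lambda(y_j>0)<\infty$. For $\xi\in\RR^J$ with $\sum_k\xi_k=0$, put $u=e_j+\ri\xi$ and $T\varphi=\int_Le^{u^\top y}\varphi(y)\,\rd y$. As $\xi$ varies, this is the Fourier transform on $L$. If $\varphi$ is integrable on $L$ and $\varphi(y+c\one)=e^{-c}\varphi(y)$, the integrand is invariant under shifts along $\one$, whence
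\begin{equation}\label{eq:shift}
 T[\varphi(\cdot+z)]=e^{-u^\top z}\,T\varphi,\qquad z\in\RR^J.
\end{equation}
On the tube, we have $\int_L|h(y+z)|\,\rd y\leq Ce^{-\Real z_j}\int_Lh$. By the mean value inequality, $h(\cdot+z)$ thus has an integrable majorant on $L$, locally uniformly in $z$. Consequently, $T[h(\cdot+z)]$ is holomorphic in $z$, and \eqref{eq:shift} holds on the whole tube for $\varphi=h$. Averaging over $z=\ri\Omega/p$ yields
$$ Tg_p=Th\cdot\prod\nolimits_{k\in J}\frac{\sin(\pi u_k/p)}{\pi u_k/p}. $$
Since $|\Real u_k|\leq1<p$, the reciprocal of the $k$th factor is $\Gamma(1-u_k/p)\Gamma(1+u_k/p)=\EE\,e^{u_k(G_k-G'_k)/p}$. By \eqref{eq:shift} and Fubini's theorem, both sides of \eqref{eq:deconv} have the same transform, which proves \eqref{eq:deconv}. For the last claim, take $m=(g_p\,\rd y)*(-G'/p)$.
\end{proof}
\medskip

Positivity of $g_p$ will be derived from the next lemma. Its proof is an induction of Kirkwood--Salsburg type, as used in statistical mechanics to show that partition functions have no zeros at high temperature \citep[see][for instance]{israel76,kotecky-preiss-86}.

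\begin{lemma}\label{lem:positive}
Let $\tau>0$, $u\in(0,1)$ and $c\in\RR^J$ with $\tau\|c\|_\infty\leq\pi u$. For $\emptyset\neq K\subset J$, let $\Psi_K:[-\tau,\tau]^J\to\CC$ be a continuous function of the coordinates in $K$ with $\Psi_K(-\eta)=\overline{\Psi_K(\eta)}$. Assume that
\begin{equation}\label{eq:small}
 \sum\nolimits_{K\ni j}\Big(\frac{3}{1-u}\Big)^{|K|}\|\Psi_K\|_\infty\leq1\qquad\text{for all }j\in J.
\end{equation}
Then, for $\eta$ uniformly distributed on $[-\tau,\tau]^J$,
$$ \EE\exp\Big\{\ri c^\top\eta+\sum\nolimits_K\Psi_K(\eta)\Big\}>0. $$
\end{lemma}
\begin{proof}
The expectation is real by symmetry. If $\tau$ is decreased to $0$, the assumptions remain valid and the expectation moves continuously to a positive limit. Hence, it suffices to show that it cannot vanish.

Let $M=1/(1-u)$. We have $\EE\,e^{\ri c_j\eta_j}\geq\sin(\pi u)/(\pi u)\geq1-u$. Thus, the complex measure $\mu_j$ on $[-\tau,\tau]$ that is proportional to $e^{\ri c_jt}\rd t$ and has total mass one has total variation at most $M$. Write $\mu_E=\bigotimes_{j\in E}\mu_j$ and, for $D\subset B\subset J$, define
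$$ I_{B,D}=\int\exp\Big(\sum\nolimits_{K\subset B}\Psi_K\Big)\rd\mu_{B\setminus D},\qquad I_B=I_{B,\emptyset}. $$
Note that $I_{B,D}$ is a function of the coordinates in $D$ and that $I_\emptyset=1$. We prove by induction on $|B|$ that
\begin{equation}\label{eq:induction}
 |I_{B,D}|\leq(3/2)^{|D|}|I_{B\setminus D}|\quad(D\subset B),\qquad |I_{B\setminus\{j\}}|\leq2|I_B|\quad(j\in B).
\end{equation}
The second inequality then gives $|I_J|\geq2^{-|J|}$, as required.

The first inequality is trivial for $D=\emptyset$, so let $j\in D\subset B$. In $I_{B,D}$, expand the factor $\exp(\sum_{j\in K\subset B}\Psi_K)$ into its power series. With $E=(K_1\cup\dots\cup K_n)\setminus D$, the term belonging to the sets $K_1,\ldots,K_n\ni j$ is
$$ \frac1{n!}\int\Psi_{K_1}\cdots\Psi_{K_n}\,I_{B\setminus\{j\},(D\setminus\{j\})\cup E}\,\rd\mu_E. $$
By the induction hypothesis,
$$ |I_{B\setminus\{j\},(D\setminus\{j\})\cup E}|\leq(3/2)^{|D|-1+|E|}|I_{B\setminus(D\cup E)}|\leq3^{|E|}(3/2)^{|D|-1}|I_{B\setminus D}|, $$
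and the integration costs a factor of at most $M^{|E|}$. Now $|E|\leq\sum_i(|K_i|-1)$, while \eqref{eq:small} says that $\sum_{K\ni j}(3M)^{|K|-1}\|\Psi_K\|_\infty\leq1/(3M)$. Summing over all terms with $n\geq1$ and using $e^{1/(3M)}-1\leq1/(2M)$, we obtain
\begin{equation}\label{eq:step}
 |I_{B,D}-I_{B\setminus\{j\},D\setminus\{j\}}|\leq\frac1{2M}(3/2)^{|D|-1}|I_{B\setminus D}|.
\end{equation}
Together with the induction hypothesis, this gives the first part of \eqref{eq:induction}. Taking $D=\{j\}$ in \eqref{eq:step} and integrating with respect to $\mu_j$ yields $|I_B-I_{B\setminus\{j\}}|\leq|I_{B\setminus\{j\}}|/2$, and thus the second part.
\end{proof}

\section{Minimal Representations of Extremal-$t$ Processes}\label{sec:t}

Let $\nu>0$ and let $Z$ be a centered Gaussian vector on $S$ with unit variances and a non-singular correlation matrix $\Sigma$. The extremal-$t$ process has the spectral process $V=c_\nu\max\{Z,0\}^\nu$, where $c_\nu$ normalizes the means. We put
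$$ N=d+\nu,\qquad P=\Sigma^{-1},\qquad Q(x)=x^\top Px. $$
The points $(c_\nu A_i)^{1/\nu}Z_i$ have an intensity on $\RR^d$ proportional to $\int_0^\infty t^{-N-1}e^{-Q(x)/(2t^2)}\rd t$, and hence to $Q(x)^{-N/2}$. Therefore, $\Lambda_J$ has the density
\begin{equation}\label{eq:t-density}
 h_J(y)=C_J\prod_{j\in J}x_j\int_{(-\infty,0)^{S\setminus J}}Q(x)^{-N/2}\,\rd x_{S\setminus J},\qquad x_j=e^{y_j/\nu},\ j\in J,
\end{equation}
with $C_J>0$ and without an integral if $J=S$. As $\Lambda_S\neq0$, the $X(s)$ are not independent.

The kriging variance at site $j$ is $\sigma_j^2=\Var\{Z(j)\mid Z(k),\,k\neq j\}=1/P_{jj}\leq1$. Let $\sigma=\min_j\sigma_j$, let $\lambda$ be the smallest eigenvalue of $\Sigma$, and define
\begin{equation}\label{eq:pstar}
 p_*=\frac{N(1+1/\sigma)-2}{2\nu},\qquad \zeta=\frac{\sigma}{N}\sqrt{\frac d\lambda}.
\end{equation}
Then, $p_*>1$. From $1\leq1/\lambda\leq\operatorname{tr}P\leq d/\sigma^2$, we get $\sigma/N\leq\zeta\leq d/N<1$.

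\begin{theorem}\label{thm:t}
Let $X$ be an extremal-$t$ process on $d\geq2$ sites with $\nu>0$ and a non-singular correlation matrix $\Sigma$. Then,
$$ \frac{d+\nu-1}{\nu}\leq\pmin(X)\leq\big(1+63\,\zeta^{1/3}\big)\,p_*\leq64\,p_*. $$
If all entries of $\Sigma$ are non-negative, we also have $\pmin(X)\geq p_*$.
\end{theorem}
\begin{proof}
We first determine the range of $b_j(x)=x_j(Px)_j/Q(x)$, $x\neq0$. For the inner product $\langle x,x'\rangle=x^\top Px'$, the vectors $a=\Sigma e_j$ and $a'=\sigma_je_j$ have unit length and $\langle a,a'\rangle=\sigma_j$. Further, $x_j=\langle x,a\rangle$ and $\sigma_j(Px)_j=\langle x,a'\rangle$. Thus, $x_j^2\leq Q(x)$ and $4\sigma_jx_j(Px)_j=\langle x,a+a'\rangle^2-\langle x,a-a'\rangle^2$, which gives
\begin{equation}\label{eq:range}
 \tfrac12(1-1/\sigma_j)\leq b_j(x)\leq\tfrac12(1+1/\sigma_j).
\end{equation}
The upper bound is attained at $x=\Sigma e_j+\sigma_je_j$.
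\smallskip

\emph{Lower bounds.} If $X\in\MS_p$, then \eqref{eq:slope} and \eqref{eq:t-density} yield
$$ p\geq-\partial_j\log h_S(y)=\{Nb_j(x)-1\}/\nu $$
for all $x\in(0,\infty)^d$ and, by continuity, for all non-zero $x\in[0,\infty)^d$. The choice $x=e_j$ gives $p\geq(N-1)/\nu$. If $\Sigma$ has non-negative entries, we may take $x=\Sigma e_j+\sigma_je_j$ with $\sigma_j=\sigma$, and obtain $p\geq p_*$.
\smallskip

\emph{Upper bound.} Let $p=(1+63\zeta^{1/3})p_*$ and
$$ \tau=\frac{\pi}{p\nu},\qquad u=\frac{p_*}{p},\qquad r=\frac{3\tau}{1-u}=\frac{3\pi}{\nu(p-p_*)},\qquad\varepsilon=\frac{Nr}{\sigma}. $$
Since $\nu p_*\geq N/(2\sigma)$ and $6\pi/63<0.3$, we have $\varepsilon\leq0.3\,\zeta^{-1/3}$. As $\zeta<1$, this implies
\begin{equation}\label{eq:eps}
 \varepsilon^n\zeta\leq0.3^n,\qquad n=1,2,3.
\end{equation}
Fix $J$. Replacing $y$ by $y+\ri\nu\eta$ in \eqref{eq:t-density} replaces $x_j$ by $x_j(1+\delta_j)$, where $\delta_j=e^{\ri\eta_j}-1$ for $j\in J$. This multiplies the expression $Q(x)^{-N/2}\prod_{j\in J}x_j$ by
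$$ R_x(\eta)=e^{\ri\sum_j\eta_j}(1+w)^{-N/2},\qquad w=2\sum_{j\in J}b_j\delta_j+\sum_{j,k\in J}q_{jk}\delta_j\delta_k, $$
where $b_j=b_j(x)$ and $q_{jk}=x_jP_{jk}x_k/Q(x)$. For every $v\in\RR^d$,
$$ \|Pv\|_1\leq\sqrt d\,\|Pv\|_2\leq\sqrt{dQ(v)/\lambda}=N\zeta\sqrt{Q(v)}/\sigma. $$
Applying this to $v=x$ and $v=e_j$, and using $x_j^2\leq Q(x)$ and \eqref{eq:range}, we find
\begin{equation}\label{eq:coeff}
 |b_j|\leq\frac1\sigma,\qquad\sum\nolimits_j|b_j|\leq\frac{N\zeta}{\sigma},\qquad\sum\nolimits_k|q_{jk}|\leq\frac{N\zeta}{\sigma^2}.
\end{equation}

For a power series $F$ in the variables $\delta_j$, let $[F]$ be the sum of the absolute values of its coefficients, those of degree $n$ being weighted by $r^n$. Let $[F]_j$ be the same sum over the monomials containing $\delta_j$. Then, $[F^n]_j\leq n[F]_j[F]^{n-1}$. By \eqref{eq:coeff}, \eqref{eq:eps} and $d\leq N$,
\begin{equation}\label{eq:weights}
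 [w]\leq2\varepsilon\zeta+\varepsilon^2\zeta\leq0.69,\qquad \tfrac N2[w]_j\leq\varepsilon+\varepsilon^2\zeta.
\end{equation}
As $|\delta_j|\leq|\eta_j|$, we have $|w|\leq0.69$ and $|R_x(\eta)|\leq0.31^{-N/2}$ whenever $\|\eta\|_\infty<r$, uniformly in $x$. With the principal branch of the power, \eqref{eq:t-density} therefore defines a holomorphic extension of $h_J$ which meets the assumptions of Proposition \ref{prop:deconv} with $r_0=\nu r>\pi/p$. By Propositions \ref{prop:mixture} and \ref{prop:deconv}, it remains to show that $\EE R_x(\eta)>0$ for every $x\neq0$, where $\eta$ is uniformly distributed on $[-\tau,\tau]^J$.

With $c_j=1-Nb_j$, the factor $R_x(\eta)$ is the exponential of
\begin{equation}\label{eq:logR}
 \ri c^\top\eta-N\sum_jb_j(\delta_j-\ri\eta_j)-\frac N2\sum_{j,k}q_{jk}\delta_j\delta_k+\frac N2\sum_{n\geq2}\frac{(-w)^n}{n}.
\end{equation}
By \eqref{eq:range} and $N\geq2$, we have $|c_j|\leq\nu p_*$, that is, $\tau\|c\|_\infty\leq\pi u$. Expand the powers of $w$ into monomials, and let $\Psi_K$ collect those terms of the last three sums in \eqref{eq:logR} which involve exactly the coordinates in $K$. All coefficients are real, so $\Psi_K(-\eta)=\overline{\Psi_K(\eta)}$.

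We check \eqref{eq:small} at a site $j$. Since $|\delta_j-\ri\eta_j|\leq\tau^2/2$ and $\tau\leq r/3$, the first of the three sums contributes at most
$$ \frac{3}{1-u}\cdot\frac{N\tau^2}{2\sigma}\leq\frac{Nr^2}{6\sigma}=\frac{\varepsilon^2\sigma}{6N}\leq\frac{\varepsilon^2\zeta}{6}\leq0.015. $$
A monomial of degree $n$ involves at most $n$ coordinates and is bounded by $\tau^n$. Hence, a power series $F$ contributes at most $[F]_j$. For the second sum, this is at most $Nr^2\sum_k|q_{jk}|\leq\varepsilon^2\zeta\leq0.09$. For the third one, \eqref{eq:weights} and \eqref{eq:eps} give the bound
$$ \frac N2\cdot\frac{[w]_j[w]}{1-[w]}\leq\frac{2\varepsilon^2\zeta+\varepsilon^3\zeta+0.69\,\varepsilon^2\zeta}{0.31}\leq\frac{0.2691}{0.31}<0.87. $$
The total is less than one, and Lemma \ref{lem:positive} yields $\EE R_x(\eta)>0$.
\end{proof}
\medskip

\begin{remark}
A representation \eqref{eq:lp} restricts to every subset of the index set. By the first lower bound, an extremal-$t$ process on an infinite set with non-singular finite-dimensional correlation matrices has $\pmin=\infty$, although each of its finite-dimensional margins has a representation with finite $p$.
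\end{remark}
\medskip

For non-negative correlations, Theorem \ref{thm:t} gives $\pmin(X)\sim p_*$ along any sequence of models with $\zeta\to0$. We give three instances, which concern many degrees of freedom, a growing domain and an increasingly dense design.

\begin{corollary}\label{cor:t}
Let $X$ be an extremal-$t$ process on $d\geq2$ sites whose correlation matrix $\Sigma$ is non-singular and has non-negative entries.
\begin{enumerate}
 \item If $\Sigma$ is fixed and $\nu\to\infty$, then $\pmin(X)\to(1+1/\sigma)/2$.
 \item Let $\Sigma_{jk}=\frac1{2\pi}\int_{-\pi}^\pi e^{\ri(j-k)\omega}f(\omega)\,\rd\omega$ for a fixed spectral density $f$ such that $1/f$ is integrable. For fixed $\nu$ and $d\to\infty$,
 $$ \pmin(X)\sim\frac d{2\nu}\bigg[1+\Big\{\frac1{2\pi}\int_{-\pi}^\pi\frac{\rd\omega}{f(\omega)}\Big\}^{1/2}\bigg]. $$
 \item Let $\Sigma_{jk}=e^{-|j-k|/d}$, the exponential correlation on a regular grid in $[0,1]$. For fixed $\nu$ and $d\to\infty$, we have $\pmin(X)\sim d^{3/2}/(2\nu)$.
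\end{enumerate}
\end{corollary}
\begin{proof}
\begin{enumerate}
 \item Here, $\zeta\leq d/N\to0$ and $p_*\to(1+1/\sigma)/2$.
 \item By Kolmogorov's formula \citep[see][Ch.~II]{rozanov67}, the error variance in predicting one value of the doubly infinite sequence from all the others is $\sigma_\infty^2=\{\frac1{2\pi}\int1/f\}^{-1}$. Each $\sigma_j$ is at least $\sigma_\infty$, and the value at the middle site tends to $\sigma_\infty$. Thus, $\sigma\to\sigma_\infty$. For a Euclidean unit vector $v$, let $\hat v(\omega)=\sum_jv_je^{\ri j\omega}$, so that $|\hat v|^2\leq d$. For every $t>0$, Parseval's identity gives
 $$ v^\top Pv=\sup_{a\in\RR^d}\big(2a^\top v-a^\top\Sigma a\big)\leq\frac1{2\pi}\int\frac{|\hat v|^2}{f}\leq t+\frac d{2\pi}\int_{\{1/f>t\}}\frac1f. $$
 Hence, $1/\lambda=o(d)$ and $\zeta\to0$.
 \item The matrix belongs to an autoregression with coefficient $\varrho=e^{-1/d}$. For $d\geq3$, we have $\sigma^2=(1-\varrho^2)/(1+\varrho^2)\sim1/d$. Further, $\lambda$ is at least the minimum $(1-\varrho)/(1+\varrho)\sim1/(2d)$ of the spectral density. Thus, $\zeta=O(d^{-1/2})$. \qedhere
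\end{enumerate}
\end{proof}
\medskip

In the second case, the lower bound on $\pmin(X)$ that follows from pairwise extremal coefficients stays bounded, whereas the true value grows linearly in $d$.

\section{Exact Values for Two Sites}\label{sec:two}

Now, let $d=2$ and write the correlation as $\rho=\cos\phi$ with $\phi\in(0,\pi)$, so that $\sigma=\sin\phi$. Besides the slope condition \eqref{eq:slope}, the complex singularities of the density now matter. To reach them, we replace Proposition \ref{prop:deconv} by an exact inversion formula, which is a version of the formula of \citet{sumner49} for the generalized Stieltjes transform.

\begin{theorem}\label{thm:two}
Let $X$ be an extremal-$t$ process on two sites with $\nu>0$ and correlation $\rho=\cos\phi\in(-1,1)$. Then,
\begin{equation}\label{eq:p0}
 \pmin(X)\geq\max\Big\{1+\frac1\nu,\ \frac{\pi}{\nu\phi}\Big\},
\end{equation}
with equality if and only if $\rho\leq0$ or $\nu(\pi+2\phi)\leq2\pi$. In all other cases, $p_*\leq\pmin(X)\leq\frac\pi2p_*$. In particular, Schlather's model $(\nu=1)$ satisfies
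$$ \pmin(X)=\max\Big\{2,\ \frac{\pi}{\arccos\rho}\Big\},\qquad-1<\rho<1. $$
\end{theorem}
\begin{proof}
For $p>1$, put $\psi=\pi/(p\nu)$, $\beta=1+\nu/2$, $\kappa=2-1/p$ and
$$ H(z)=\{\cosh(\psi z/\pi)-\rho\}^{-\beta},\qquad\chi(z)=\{2\cosh(z/2)\}^{-\kappa}. $$
Then, $h_S(y)$ is proportional to $e^{-(y_1+y_2)/2}H(p(y_1-y_2))$, while $k_S(y)=e^{-(y_1+y_2)/2}\chi(p(y_1-y_2))$. By Proposition \ref{prop:mixture}, $X\in\MS_p$ if and only if $H$ is a mixture of translates of $\chi$ on $\RR$. As $\cosh z-\rho\notin(-\infty,0]$ for $|\Imag z|<\phi$, the principal branch of $H$ is holomorphic on the strip $|\Imag z|<\pi\phi/\psi$.
\smallskip

\emph{Necessity.} Let $X\in\MS_p$. Theorem \ref{thm:t} gives $p\geq1+1/\nu$ and, if $\rho>0$, even $p\geq p_*>1+1/\nu$. By Proposition \ref{prop:mixture}, $H$ extends holomorphically to $|\Imag z|<\pi$ with
$$ |H(\ri\omega)|\leq\{\cos(\omega/2)\}^{-\kappa}H(0),\qquad|\omega|<\pi. $$
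On the other hand, $H(\ri\omega)$ is of exact order $(\pi\phi/\psi-\omega)^{-\beta}$ as $\omega\nearrow\pi\phi/\psi$. Hence, $\psi\leq\phi$, that is, $p\geq\pi/(\nu\phi)$. Moreover, $\psi=\phi$ forces $\beta\leq\kappa=2-\nu\phi/\pi$, which means $\nu(\pi+2\phi)\leq2\pi$. Applied to $p=\pmin(X)$, this proves \eqref{eq:p0} and shows that the inequality is strict outside the stated range.
\smallskip

\emph{Inversion.} Let $p>1$ be such that $\psi<\phi$. Then, $H$ is holomorphic near the closed strip $|\Imag z|\leq\pi$, on which it decays exponentially. Define the even, real function
$$ g(v)=\int_{-\pi}^\pi\{2\cos(\omega/2)\}^{-1/p}H(v+\ri\omega)\,\rd\omega,\qquad v\in\RR. $$
Two classical beta integrals \citep[\S5.12]{nist10} state that, for real $\xi$,
$$ \int_{-\pi}^\pi\{2\cos(\omega/2)\}^{\kappa-2}e^{\xi\omega}\rd\omega=\frac{2\pi\,\Gamma(\kappa-1)}{|\Gamma(\kappa/2+\ri\xi)|^2},\qquad\int_\RR e^{\ri\xi v}\chi(v)\,\rd v=\frac{|\Gamma(\kappa/2+\ri\xi)|^2}{\Gamma(\kappa)}. $$
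A shift by $\ri\omega$ multiplies the Fourier transform of $H$ by $e^{\xi\omega}$. Thus, $g*\chi=2\pi H/(\kappa-1)$, and $X\in\MS_p$ follows once $g(v)\geq0$ for all $v\geq0$.

We have $\ri g(v)=\int_{-\ri\pi}^{\ri\pi}\{2\cosh(z/2)\}^{-1/p}H(v+z)\,\rd z$, with integrable singularities at the end points. We deform the path into the two half-lines $z=t\pm\ri\pi$, $t>0$, on which $\cosh(z/2)=\pm\ri\sinh(t/2)$. This gives
\begin{equation}\label{eq:g}
 g(v)=2\int_0^\infty\{2\sinh(t/2)\}^{-1/p}\,\Imag\big\{e^{\ri\pi/(2p)}H(v+t-\ri\pi)\big\}\,\rd t.
\end{equation}
For $u>0$, the number $\cosh(u-\ri\psi)-\rho$ has argument $-\vartheta(u)$, where $\vartheta(u)\in(0,\pi)$ and
$$ \cot\vartheta(u)=\frac{\cosh u\cos\psi-\rho}{\sinh u\sin\psi}. $$
The imaginary part in \eqref{eq:g} has the sign of $\sin\{\nu\psi/2+\beta\vartheta(u)\}$ with $u=\psi(v+t)/\pi$. Consequently, $X\in\MS_p$ whenever
\begin{equation}\label{eq:suff}
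 p>1,\qquad\psi<\phi\qquad\text{and}\qquad\nu\psi/2+\beta\sup\nolimits_{u>0}\vartheta(u)\leq\pi.
\end{equation}

\emph{Sufficiency.} Let $p$ exceed the right-hand side of \eqref{eq:p0}, so that $p>1$, $\psi<\phi$ and $(1+\nu)\psi<\pi$. If $\rho\leq0$, then $e^{-u}\cos\psi\geq\min\{0,\cos\psi\}\geq\rho$ and
$$ \cot\vartheta(u)-\cot\psi=\frac{e^{-u}\cos\psi-\rho}{\sinh u\sin\psi}\geq0. $$
Thus, $\vartheta\leq\psi$ and \eqref{eq:suff} holds. If $\rho>0$, then $\cos\psi>\rho$, and the Cauchy--Schwarz inequality yields $\rho+(\cos^2\psi-\rho^2)^{1/2}\sinh u\leq\cos\psi\cosh u$. Hence, $\cot\vartheta\geq(\cos^2\psi-\rho^2)^{1/2}/\sin\psi$, that is,
\begin{equation}\label{eq:theta}
 \vartheta(u)\leq\arcsin\Big(\frac{\sin\psi}{\sin\phi}\Big)\leq\frac\pi2\min\Big\{1,\frac{\psi}{\sin\phi}\Big\}.
\end{equation}
So \eqref{eq:suff} holds if $\nu\phi/2+\beta\pi/2\leq\pi$, which is the condition $\nu(\pi+2\phi)\leq2\pi$. This proves equality in \eqref{eq:p0} in the stated range. For $\nu=1$, the range contains all $\rho$, as $\rho>0$ implies $\phi<\pi/2$.

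Finally, let $\rho>0$ and $\nu\phi/2+\beta\pi/2>\pi$, and take $p=\frac\pi2p_*$. Then, $\psi=2/(\nu p_*)$, where $\nu p_*=\nu/2+\beta/\sin\phi$. From $\phi\,\nu p_*\geq\nu\phi/2+\beta>2$, we get $\psi<\phi$. Therefore, \eqref{eq:theta} applies and gives $\nu\psi/2+\beta\vartheta\leq\frac\pi2\psi\,\nu p_*=\pi$. Again, \eqref{eq:suff} holds.
\end{proof}
\medskip

\begin{remark}
Schlather's model with $\rho=1/2$ has extremal coefficient $3/2$, so the bound of \citet{oesting18} gives $\pmin(X)\geq\log2/\log(3/2)\approx1.71$. The exact value is $3$. The same model shows that the form of Theorem \ref{thm:t} cannot be simplified. As $\rho\to1$, the ratio $\pmin(X)/p_*$ tends to $2\pi/3$, so $p_*$ is not always exact. As $\rho\to-1$, we have $\pmin(X)=2$ and $p_*\to\infty$, so the lower bound $p_*$ may fail for negative correlations. We do not know the best constant in place of $64$.
\end{remark}

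\section{Approximation of Brown--Resnick Processes}\label{sec:br}

The Brown--Resnick process has the spectral process $V(s)=\exp\{Z(s)-\Var Z(s)/2\}$ for a centered Gaussian vector $Z$. We call it non-degenerate if $(Z(s)-Z(1))_{s\neq1}$ has a non-singular covariance matrix. Since only the increments of $Z$ matter, the appropriate prediction errors are those of ordinary kriging. In this section, we therefore put
$$ \sigma_j^2=\min\Big\{\Var\Big(Z(j)-\sum\nolimits_{k\neq j}w_kZ(k)\Big):\ \sum\nolimits_{k\neq j}w_k=1\Big\},\qquad\sigma=\min_j\sigma_j. $$
We compare processes through their stable tail dependence functions $l_X(x)=\EE\max_jx_jV(j)$ and set
$$ \Delta_p(X)=\inf_{X'\in\MS_p}\ \sup_{x\in[0,1]^d}|l_X(x)-l_{X'}(x)|. $$

Only the face $J=S$ carries mass. For each $k\in S$, its density is $h(y)=e^{-y_k}n_k((y_s-y_k)_{s\neq k})$, where $n_k$ is a Gaussian density with the covariance matrix of $(Z(s)-Z(k))_{s\neq k}$ \citep[cf.][]{EMKS15}. Thus,
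\begin{equation}\label{eq:br}
 h(y)=C\exp\big(-\tfrac12y^\top\Theta y+b^\top y\big),\qquad a(y):=\nabla\log h(y)=b-\Theta y,
\end{equation}
with a vector $b$ and a symmetric matrix $\Theta$ satisfying $\Theta\one=0$. Deleting the $k$th row and column of $\Theta$ gives the precision matrix of $n_k$. Choosing $k\neq j$, we see that $\Theta_{jj}=1/\sigma_j^2$. Further, the restriction of $\Lambda_S$ to $\{y_k>0\}$ is a probability measure under which $a(y)$ is Gaussian with covariance matrix $\Theta$. Indeed, $(a_j)_{j\neq k}$ is the score of $n_k$, and $\sum_ja_j=-1$.

\begin{theorem}\label{thm:br}
Let $X$ be a non-degenerate Brown--Resnick process on $d\geq2$ sites. Then, $\pmin(X)=\infty$ and
$$ \log\Delta_p(X)=-\tfrac12\sigma^2p^2+O(p),\qquad p\to\infty, $$
where the implied constant depends on the law of $X$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Choose $j$ with $\sigma_j=\sigma$. Let $c_1=1+|b_j|+2\sum_k|\Theta_{jk}|$ and
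$$ B=(p+c_1)\sigma^2e_j+(0,1]^d. $$
By \eqref{eq:br}, we have $\log\Lambda_S(B)=-\sigma^2p^2/2+O(p)$, and $a_j\leq-p-1$ on $B\cup(B+e_j)$. Hence, $\Lambda_S(B+e_j)\leq e^{-p-1}\Lambda_S(B)$. In contrast, \eqref{eq:slope} shows that the measure $\Lambda'_S$ of any $X'\in\MS_p$ satisfies $\Lambda'_S(B+e_j)\geq e^{-p}\Lambda'_S(B)$.

The mass that the face $S$ assigns to a box is an alternating sum of the values of the stable tail dependence function at the $2^d$ points $(e^{-y_1},\ldots,e^{-y_d})$, where $y$ runs through the corners. For our two boxes, these points lie in $[0,1]^d$. Therefore,
$$ (1-e^{-1})e^{-p}\Lambda_S(B)\leq e^{-p}\Lambda_S(B)-\Lambda_S(B+e_j)\leq2^{d+1}\sup_{x\in[0,1]^d}|l_X(x)-l_{X'}(x)|. $$
This is the lower bound. It also shows that $\Delta_p(X)>0$ for all finite $p$.
\smallskip

\emph{Upper bound.} Let $c_0=3\pi(\max_j\sum_k|\Theta_{jk}|)^{1/2}$ and $p>\max\{2,c_0\}$. Since
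$$ h(y+\ri\eta)=h(y)\exp\big\{\ri a(y)^\top\eta+\tfrac12\eta^\top\Theta\eta\big\}, $$
Proposition \ref{prop:deconv} applies with $r_0=\pi$, and $|g_p|\leq C'h$ with $C'$ independent of $p$. We use Lemma \ref{lem:positive} with $\tau=\pi/p$, $u=1-c_0/p$, $c=a(y)$, $\Psi_{\{j\}}=\Theta_{jj}\eta_j^2/2$, $\Psi_{\{j,k\}}=\Theta_{jk}\eta_j\eta_k$ and $\Psi_K=0$ for $|K|>2$. The left-hand side of \eqref{eq:small} is at most $(3p/c_0)^2(\pi/p)^2\sum_k|\Theta_{jk}|\leq1$. Hence,
\begin{equation}\label{eq:good}
 g_p(y)>0\qquad\text{whenever }\|a(y)\|_\infty\leq p-c_0.
\end{equation}
Let $g_p^+$ and $g_p^-$ be the positive and negative parts of $g_p$, and let $\Lambda^\pm=(g_p^\pm\rd y)*((G-G')/p)$. By \eqref{eq:deconv}, $\Lambda^+=\Lambda_S+\Lambda^-$. From \eqref{eq:marg}, \eqref{eq:good} and the Gaussian tail bound with variances $\Theta_{jj}\leq1/\sigma^2$, we obtain
$$ \varepsilon_k:=\Lambda^-(y_k>0)\leq\frac\pi2C'\,\Lambda_S\big(y_k>0,\ \|a(y)\|_\infty>p-c_0\big)\leq e^{-\sigma^2p^2/2+O(p)},\qquad k\in S. $$
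Translating $\Lambda^+$ by the vector $(-\log(1+\varepsilon_k))_{k\in S}$ normalizes it. The result is the exponent measure of a simple max-stable process $X'$, and $X'\in\MS_p$ by Proposition \ref{prop:mixture}. For $x\in[0,1]^d$ and $x'_k=x_k/(1+\varepsilon_k)$, the identity $\Lambda^+=\Lambda_S+\Lambda^-$ gives
$$ 0\leq l_{X'}(x)-l_X(x')\leq\sum\nolimits_k\varepsilon_k. $$
As also $0\leq l_X(x)-l_X(x')\leq\|x-x'\|_1\leq\sum_k\varepsilon_k$, we conclude that $\Delta_p(X)\leq\sum_k\varepsilon_k$.
\end{proof}
\medskip

\begin{remark}
The usual noisy analogue of $X$, which takes $W=V$ in \eqref{eq:lp}, is much further away. Its extremal coefficient at the sites $1$ and $2$ is $\EE\|(V(1),V(2))\|_p$. This exceeds the coefficient of $X$ by at least
$$ \big\{(1+e^{-1})^{1/p}-1\big\}\,\EE\big[\max\{V(1),V(2)\};\ |\log V(1)-\log V(2)|\leq1/p\big], $$
which is of order $p^{-2}$. At the same noise level, the latent process constructed in the proof reduces the error to $\exp\{-\sigma^2p^2/2+O(p)\}$, and no other choice improves the leading term of the exponent.
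\end{remark}

\begin{thebibliography}{99}

\bibitem[de~Haan(1984)]{dehaan84}
de~Haan, L., 1984. A spectral representation for max-stable processes. Ann. Probab. 12, 1194--1204.

\bibitem[Engelke et~al.(2015)]{EMKS15}
Engelke, S., Malinowski, A., Kabluchko, Z., Schlather, M., 2015. Estimation of H\"usler--Reiss distributions and Brown--Resnick processes. J. R. Stat. Soc. Ser. B 77, 239--265.

\bibitem[Foug\`eres et~al.(2013)]{FMN13}
Foug\`eres, A.-L., Mercadier, C., Nolan, J.~P., 2013. Dense classes of multivariate extreme value distributions. J. Multivariate Anal. 116, 109--129.

\bibitem[Foug\`eres et~al.(2009)]{FNR09}
Foug\`eres, A.-L., Nolan, J.~P., Rootz\'en, H., 2009. Models for dependent extremes using stable mixtures. Scand. J. Stat. 36, 42--59.

\bibitem[Hirschman and Widder(1955)]{hirschman-widder-55}
Hirschman, I.~I., Widder, D.~V., 1955. The Convolution Transform. Princeton University Press.

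\bibitem[Israel(1976)]{israel76}
Israel, R.~B., 1976. High-temperature analyticity in classical lattice systems. Comm. Math. Phys. 50, 245--257.

\bibitem[Kabluchko et~al.(2009)]{KSH09}
Kabluchko, Z., Schlather, M., de~Haan, L., 2009. Stationary max-stable fields associated to negative definite functions. Ann. Probab. 37, 2042--2065.

\bibitem[Koteck\'y and Preiss(1986)]{kotecky-preiss-86}
Koteck\'y, R., Preiss, D., 1986. Cluster expansion for abstract polymer models. Comm. Math. Phys. 103, 491--498.

\bibitem[Molchanov and Nagel(2018)]{molchanov-nagel-18}
Molchanov, I., Nagel, F., 2018. Diagonal Minkowski classes, zonoid equivalence, and stable laws. arXiv:1806.08036.

\bibitem[Oesting(2018)]{oesting18}
Oesting, M., 2018. Equivalent representations of max-stable processes via $\ell^p$-norms. J. Appl. Probab. 55, 54--68.

\bibitem[Olver et~al.(2010)]{nist10}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., Clark, C.~W. (Eds.), 2010. NIST Handbook of Mathematical Functions. Cambridge University Press.

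\bibitem[Opitz(2013)]{opitz13}
Opitz, T., 2013. Extremal $t$ processes: Elliptical domain of attraction and a spectral representation. J. Multivariate Anal. 122, 409--413.

\bibitem[Reich and Shaby(2012)]{reich-shaby-12}
Reich, B.~J., Shaby, B.~A., 2012. A hierarchical max-stable spatial model for extreme precipitation. Ann. Appl. Stat. 6, 1430--1451.

\bibitem[Resnick(1987)]{resnick87}
Resnick, S.~I., 1987. Extreme Values, Regular Variation, and Point Processes. Springer, New York.

\bibitem[Rozanov(1967)]{rozanov67}
Rozanov, Yu.~A., 1967. Stationary Random Processes. Holden-Day, San Francisco.

\bibitem[Schlather(2002)]{schlather02}
Schlather, M., 2002. Models for stationary max-stable random fields. Extremes 5, 33--44.

\bibitem[Sumner(1949)]{sumner49}
Sumner, D.~B., 1949. An inversion formula for the generalized Stieltjes transform. Bull. Amer. Math. Soc. 55, 174--183.

\end{thebibliography}

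\end{document}
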